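# A Short Proof of the Complexity Certificates of the Fast Alternating Minimization Algorithm for Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the complexity bounds of Pu, Zeilinger and Jones for the fast alternating minimization algorithm (FAMA). The setting is linear model predictive control (MPC) with a positive definite quadratic cost, polytopic and second-order cone constraints, and an attained dual optimum. In a suitable semi-norm, each iteration is an exact proximal step, so the primal and dual bounds follow from one quadratic expansion and a summation. The proof covers both splitting strategies and all step-sizes up to twice the original limit. The original statements need two corrections: the bounds must depend on the step-size actually used, and the primal bound for the second splitting lacks a factor of two. An example with one variable and two constraints shows that the corrected constants cannot be reduced.

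## I. Introduction

REAL-TIME GUARANTEES for model predictive control (MPC) rest on knowing in advance how many iterations a solver needs. Pu, Zeilinger and Jones [10] gave such a certificate for the fast alternating minimization algorithm (FAMA) of [7], which combines the method of [13] with the acceleration of [9]. Their main result, Theorem 5.3 in [10], bounds the dual gap and the squared error of the input sequence by explicit multiples of $1/k^2$.

The proof in [10] identifies FAMA with the fast iterative shrinkage-thresholding algorithm (FISTA) on the dual problem, imports the rate from [2], and extends a calculation of [6] to reach the primal variables. The shortest route known to us is that of Beck and Teboulle [3], combined with a compact analysis of FISTA such as those in [4] and [1, Appendix A]. Written out, it passes through conjugate functions, a Lipschitz estimate for the dual gradient, the equivalence of the two algorithms, the descent lemma and the proximal gradient inequality. Only then does the summation begin.

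In this paper, one lemma replaces that chain. The idea is to expand the dual function at the new multiplier instead of the extrapolated one. Because the cost is quadratic, the resulting change of gradient can be absorbed in the inner product. The same expansion at the optimal multiplier gives the primal bound. For a positive definite quadratic cost, an attained dual optimum and step-sizes up to twice the limit in [10], we obtain the following:

- **Short proof:** Section III-A proves the main theorem without invoking any convergence or duality theorem. The primal constant is halved, and the starting multiplier is arbitrary.
- **Initialization:** The MPC algorithms in [10] start the momentum sequence at $(1+\sqrt5)/2$, whereas the theorem in [2] requires it to start at $1$. Both choices are covered here.
- **Second splitting:** Its bounds follow from the main theorem by a change of coordinates.
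- **Sharp constants:** The bounds printed in [10] omit the step-size and are false when it is too small. Within the above range, we prove them for exactly those normalized step-sizes at which they are valid.

Most of the ingredients are known. Viewing a gradient step on a quadratic as an exact proximal step is the surrogate idea of [5]. It turns FAMA into an accelerated proximal point method of the type introduced by Güler [8]. The auxiliary sequence in our summation is that of [9] and [2], and the bound of the primal error by the dual gap appears in [6] and [3]. Our contribution is the direct derivation, the treatment of the initialization and the primal worst-case example.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|u|_H^2=u^THu$ and $\rho(C)=\lambda_{max}(C^TC)$. The projection onto $\mathbb C$ is $\mathbf{Pr}_{\mathbb C}$. A cone $\mathbb C$ is self-dual if $\mathbb C=\{w\mid w^Tv\ge0\ \forall v\in\mathbb C\}$. Products of non-negative orthants and second-order cones have this property.

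Two vectors are *complementary* if they lie in $\mathbb C$ and are orthogonal. If $x$ minimizes a differentiable function $\varphi$ over a self-dual cone $\mathbb C$, then

$$x\ \text{ and }\ \nabla\varphi(x)\ \text{ are complementary.}\tag{1}$$

To see this, differentiate $\varphi$ at $t=0$ along $x+tv$ with $v\in\mathbb C$, $t\geq0$, and along $(1+t)x$ with $|t|<1$.

### B. Fast alternating minimization algorithm (FAMA) for MPC

Eliminating the states and stacking the constraints gives the first splitting of [10].

*Problem 2.1:*

$$\min_{u,\sigma}\ u^THu+h^Tu\qquad\text{s.t.}\quad Cu-c=\sigma,\quad \sigma\in\mathbb C .$$

Its dual function is $\mathbf D(\lambda)=\inf_{u,\,\sigma\in\mathbb C}\{u^THu+h^Tu+\lambda^T(c-Cu+\sigma)\}$.

*Assumption 2.2:* $H\succ0$, $C\neq0$, the cone $\mathbb C$ is self-dual, and $\mathbf D$ has a maximizer $\lambda^\star$.

The dual function equals $-\infty$ outside $\mathbb C$. On $\mathbb C$, completing the square gives

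$$\mathbf D(\lambda)=c^T\lambda-|u(\lambda)|_H^2,\qquad u(\lambda):=\tfrac12H^{-1}(C^T\lambda-h).\tag{2}$$

This quadratic has gradient $c-Cu(\lambda)$.

---

**Algorithm 1** FAMA for Problem 2.1

**Require:** $\lambda^{-1}=\lambda^0=\lambda^{start}$, $\alpha_0\in\{0,1\}$ and $\tau>0$.

**for** $k=1,2,\dots$ **do**

1. $u^k=u(\lambda^{k-1})$
2. $\alpha_k=\big(1+\sqrt{4\alpha_{k-1}^2+1}\big)/2$
3. $\hat\lambda^k=\lambda^{k-1}+\frac{\alpha_{k-1}-1}{\alpha_k}(\lambda^{k-1}-\lambda^{k-2})$
4. $\sigma^k=\mathbf{Pr}_{\mathbb C}\big(Cu(\hat\lambda^k)-c-\hat\lambda^k/\tau\big)$
5. $\lambda^k=\hat\lambda^k+\tau\big(c-Cu(\hat\lambda^k)+\sigma^k\big)$

**end for**

---

With $\alpha_0=1$, this is Algorithm 2 of [10]. The extrapolated input $\hat u^k$ used there equals $u(\hat\lambda^k)$, because $u(\cdot)$ is affine. The choice $\alpha_0=0$ gives the usual FISTA parameters.

In both cases $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$, $\alpha_1\ge1$ and $\alpha_k\ge\alpha_{k-1}+\frac12$. Hence, for $k\ge1$,

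$$\omega_k:=\alpha_k^2-\alpha_0^2=\alpha_1+\dots+\alpha_k\ \ge\ \frac{k(k+3)}4\ \ge\ \frac{(k+1)^2}4 .\tag{3}$$

We also set $\omega_0=0$, $R=|\lambda^{start}-\lambda^\star|$ and $\tau_0=\lambda_{min}(H)/\rho(C)$. The number $\tau_0$ is the step-size limit in [10].

## III. Complexity Bounds of FAMA for MPC

### A. Complexity upper-bounds for the first splitting

Let Assumption 2.2 hold and let $0<\tau\le2\tau_0$. Define

$$W=\tfrac1\tau I-\tfrac12CH^{-1}C^T,\qquad\langle x,y\rangle=x^TWy,\qquad\|x\|^2=\langle x,x\rangle .$$

The step-size condition gives $0\preceq W\preceq I/\tau$. Two lemmas precede the theorem. The second is needed only for $\alpha_0=1$.

*Lemma 3.1:* The optimal input is $u^\star=u(\lambda^\star)$. For all $k\ge1$ and $\mu\in\mathbb C$, we have $\lambda^k\in\mathbb C$ and

$$|u(\mu)-u^\star|_H^2\le\mathbf D(\lambda^\star)-\mathbf D(\mu),\tag{4}$$

$$\mathbf D(\mu)-\mathbf D(\lambda^k)\le\langle\lambda^k-\hat\lambda^k,\ \mu-\lambda^k\rangle .\tag{5}$$

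*Proof:* If $\lambda$ and $\sigma$ are complementary, then $\sigma^T(\mu-\lambda)\ge0$. Adding this to the exact expansion of (2) at $\lambda$ gives

$$\mathbf D(\mu)-\mathbf D(\lambda)+|u(\mu)-u(\lambda)|_H^2\le\big(c-Cu(\lambda)+\sigma\big)^T(\mu-\lambda).\tag{6}$$

By (1), the vectors $\lambda^\star$ and $Cu(\lambda^\star)-c$ are complementary. Thus $u(\lambda^\star)$ is feasible with cost $\mathbf D(\lambda^\star)$, which by definition is a lower bound on every feasible cost. So $u(\lambda^\star)=u^\star$, and (6) for this pair is (4).

Step 4 minimizes $\frac\tau2|\sigma-Cu(\hat\lambda^k)+c+\hat\lambda^k/\tau|^2$ over $\mathbb C$. The gradient of this function at $\sigma^k$ is $\lambda^k$, so $\lambda^k$ and $\sigma^k$ are complementary by (1). By Step 5,

$$c-Cu(\lambda^k)+\sigma^k=\tfrac1\tau(\lambda^k-\hat\lambda^k)-C\big(u(\lambda^k)-u(\hat\lambda^k)\big)=W(\lambda^k-\hat\lambda^k).$$

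Hence (6) for this pair implies (5). ■

*Lemma 3.2:* Let $\alpha_0=1$. For any vectors $\delta^0=0,\delta^1,\dots,\delta^n$ and $s^k=\alpha_k\delta^k-(\alpha_{k-1}-1)\delta^{k-1}$,

$$\sum_{k=1}^n\frac2{\alpha_k}\langle s^k,\delta^k\rangle\le\sum_{k=1}^n\|s^k\|^2 .$$

*Proof:* We argue as in the classical proof of Hardy's inequality. From $2\langle\delta^{k-1},\delta^k\rangle\le\|\delta^{k-1}\|^2+\|\delta^k\|^2$ and $\alpha_k-\alpha_{k-1}\ge\frac12$,

$$2\langle s^k,\delta^k\rangle\ge\tfrac52\|\delta^k\|^2+(\alpha_k-1)\|\delta^k\|^2-(\alpha_{k-1}-1)\|\delta^{k-1}\|^2 .$$

Let $X=(\sum\|\delta^k\|^2)^{1/2}$ and $Y=(\sum\|s^k\|^2)^{1/2}$. Summing and applying the Cauchy–Schwarz inequality gives $2XY\ge\frac52X^2$, so $\frac54X\le Y$. Since $\alpha_k\ge\alpha_1>\frac85$, the left side of the claim is at most $\frac54XY\le Y^2$. ■

*Theorem 3.3:* Let Assumption 2.2 hold and let $0<\tau\le2\tau_0$. For any $\lambda^{start}$, either value of $\alpha_0$ and all $k\ge1$, Algorithm 1 satisfies $\lambda^k\in\mathbb C$ and

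$$\mathbf D(\lambda^\star)-\mathbf D(\lambda^k)\le\frac{2R^2}{\tau(k+1)^2},\qquad |u^k-u^\star|^2\le\frac{2R^2}{\tau\lambda_{min}(H)\,k^2}.\tag{7}$$

*Proof:* Let $\Delta_k=\mathbf D(\lambda^\star)-\mathbf D(\lambda^k)$ for $k\geq 1$, with the convention $\Delta_0=0$. Put $\delta^k=\lambda^k-\lambda^{k-1}$ and $y^k=\lambda^k-\lambda^\star+(\alpha_k-1)\delta^k$. Step 3 says that

$$s^k:=\alpha_k(\lambda^k-\hat\lambda^k)=\alpha_k\delta^k-(\alpha_{k-1}-1)\delta^{k-1}=y^k-y^{k-1}.$$

Add (5) at $\mu=\lambda^\star$ with weight $\alpha_k$ to (5) at $\mu=\lambda^{k-1}$ with weight $\omega_{k-1}$. The latter is absent for $k=1$. Since $\omega_{k-1}/\alpha_k=\alpha_k-1-\alpha_0^2/\alpha_k$, the result is

$$\omega_k\Delta_k-\omega_{k-1}\Delta_{k-1}\le-\langle s^k,y^k\rangle+\frac{\alpha_0^2}{\alpha_k}\langle s^k,\delta^k\rangle .\tag{8}$$

Insert $2\langle s^k,y^k\rangle=\|y^k\|^2-\|y^{k-1}\|^2+\|s^k\|^2$ and sum:

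$$2\omega_n\Delta_n\le\|y^0\|^2-\sum_{k=1}^n\Big(\|s^k\|^2-\frac{2\alpha_0^2}{\alpha_k}\langle s^k,\delta^k\rangle\Big).\tag{9}$$

The sum is non-negative, trivially if $\alpha_0=0$ and by Lemma 3.2 if $\alpha_0=1$. As $\|y^0\|^2\le R^2/\tau$, the dual bound follows from (3).

For $k\ge2$, the primal bound follows from (4) at $\mu=\lambda^{k-1}$. For $k=1$, the inequality $W\succeq0$ gives $|u^1-u^\star|_H^2=\frac14(y^0)^TCH^{-1}C^Ty^0\le R^2/(2\tau)$. ■

*Remark 3.4:* Theorem 5.3 of [10] states the dual and primal bounds

$$\frac{2R^2}{\tau_0(k+1)^2}\qquad\text{and}\qquad\frac{4R^2}{\tau_0\lambda_{min}(H)k^2}.$$

Its proof uses the FISTA constant for $\tau=\tau_0$, although the algorithm there prescribes $\tau<\tau_0$. Theorem 3.3 gives the first bound for $\tau/\tau_0\in[1,2]$ and the second for $\tau/\tau_0\in[\frac12,2]$. By Proposition 4.1, each fails for every ratio below its interval. The dependence on $\tau$ in (7) is therefore necessary.

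### B. Complexity upper-bounds for the second splitting

The second splitting of [10] keeps the states as variables.

*Problem 3.5:*

$$\min_{z,\sigma}\ \{z^TQz+q^Tz\mid Tz=t\}\qquad\text{s.t.}\quad Dz-d=\sigma,\quad\sigma\in\mathbb C .$$

Here $D\ne0$, and the dynamics matrix $T$ has full row rank and a non-trivial kernel. Only $Dz-d=\sigma$ is dualized. In Algorithm 1, the data $(C,c)$ become $(D,d)$, the output is called $z^k$, and $u(\lambda)$ becomes the minimizer of $z^TQz+q^Tz-\lambda^TDz$ subject to $Tz=t$. As in [10], let

$$M_1=\tfrac12\big(Q^{-1}-Q^{-1}T^T(TQ^{-1}T^T)^{-1}TQ^{-1}\big).$$

*Corollary 3.6:* Suppose that $Q\succ0$, $\mathbb C$ is self-dual, a dual maximizer $\lambda^\star$ exists and $0<\tau\le2\lambda_{min}(Q)/\rho(D)$. Then, for all $k\ge1$, we have $\lambda^k\in\mathbb C$, the dual bound in (7) holds, and

$$|z^k-z^\star|^2\le\frac{4\lambda_{max}(M_1)R^2}{\tau k^2}.\tag{10}$$

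*Proof:* Write $z=z_0+Zu$, where $Tz_0=t$ and the columns of $Z$ form an orthonormal basis of $\ker T$. Up to a constant in the cost, this gives Problem 2.1 and Algorithm 1 with $H=Z^TQZ$ and $C=DZ$. We have $\lambda_{min}(H)\ge\lambda_{min}(Q)$ and $\rho(C)\le\rho(D)$, so Theorem 3.3 applies. If $C=0$, its proof applies unchanged with $\tau_0=\infty$.

Both $M_1$ and $\frac12ZH^{-1}Z^T$ map $p$ to the minimizer of $z^TQz-p^Tz$ on $\ker T$. They are therefore equal, and $1/\lambda_{min}(H)=2\lambda_{max}(M_1)$. ■

*Remark 3.7:* The matrix $2M_1Q$ is a projector onto $\ker T$, so $I-M_1^TQ$ has eigenvalues $\frac12$ and $1$. At $\tau=\lambda_{min}(Q)/\rho(D)$, inequality (10) is thus the primal bound of Theorem 5.6 in [10], with $\lambda_{max}(I-M_1^TQ)$ replaced by $\lambda_{min}(I-M_1^TQ)$. Remark 4.2 shows that this correction is needed.

### C. Dual upper-bound for a general strongly convex objective

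The same summation also recovers Theorems 3.2 and 3.6 of [10], again with the step-size made explicit. These concern the minimization of $f(v)+g(w)$ subject to $Av+Bw=c$. Let

$$\mathcal L(v,w,\lambda)=f(v)+g(w)+\lambda^T(c-Av-Bw),\qquad\mathbf D(\lambda)=\inf_{v,w}\mathcal L(v,w,\lambda).$$

FAMA now consists of Steps 2 and 3, followed by

$$\begin{aligned}v^k&=\operatorname{argmin}_v\ f(v)-(\hat\lambda^k)^TAv,\\ w^k&\in\operatorname{argmin}_w\ g(w)-(\hat\lambda^k)^TBw+\tfrac\tau2|c-Av^k-Bw|^2,\\ \lambda^k&=\hat\lambda^k+\tau r^k,\qquad r^k=c-Av^k-Bw^k .\end{aligned}$$

For this algorithm, [10] leaves $\alpha_1$ unspecified. We take the FISTA value $\alpha_1=1$, i.e. $\alpha_0=0$.

*Proposition 3.8:* Let $f$ and $g$ be proper, closed and convex, with the value $+\infty$ allowed, and let $f$ be strongly convex with modulus $\sigma_f$. Suppose that the iterates and a dual maximizer exist, $\alpha_0=0$ and $0<\tau\le\sigma_f/\rho(A)$. Then the dual bound in (7) holds.

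*Proof:* The two minimizations give $A^T\hat\lambda^k\in\partial f(v^k)$ and $B^T\lambda^k\in\partial g(w^k)$. For any $v,w$, put $p=A(v-v^k)$. Since $\sigma_f|v-v^k|^2\ge\tau|p|^2$,

$$\mathcal L(v,w,\lambda^k)-\mathcal L(v^k,w^k,\lambda^k)\ge\tfrac\tau2|p|^2-\tau p^Tr^k\ge-\tfrac\tau2|r^k|^2 .$$

Consequently, for every $\mu$,

$$\mathbf D(\mu)\le\mathcal L(v^k,w^k,\mu)\le\mathbf D(\lambda^k)+(\mu-\lambda^k)^Tr^k+\tfrac\tau2|r^k|^2 .$$

This is (5) with $W=I/\tau$ and an extra term $\frac12\|\lambda^k-\hat\lambda^k\|^2$. As $\omega_k=\alpha_k^2$, that term adds $\frac12\|s^k\|^2$ to (8) and exactly cancels the sum in (9). ■

The use of $\mathcal L(v^k,w^k,\cdot)$ as an upper model of $\mathbf D$ also appears in [12].

## IV. Worst-Case Example

This section shows that (7) is sharp; nothing in the proofs above depends on it. The first phase of the example adapts the linear function on a half-line used in [11, Section 4.2]. The second phase converts the accumulated momentum into primal error.

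*Proposition 4.1:* Fix $\alpha_0\in\{0,1\}$ and $\tau\in(0,2]$. Neither constant $2$ in (7) can be reduced, even for problems with $H=1$, $\rho(C)=1$, $\mathbb C=\mathbb R_+^2$ and $\lambda^{start}\in\mathbb C$.

*Proof:* Take $C=(a,b)^T$ with $a,b>0$ and $a^2+b^2=1$, together with $c=(0,-1)^T$ and $h>0$. Then $u^\star=0$ and $\lambda^\star=(h/a,0)^T$. In the coordinates $(\xi,\eta)=\lambda-\lambda^\star$, we have $u(\lambda)=(a\xi+b\eta)/2$, and the dual gap is $\eta+u(\lambda)^2$.

Fix a starting point in these coordinates and a finite number of iterations. For large enough $h$, the first multiplier stays positive. With $\hat u_k=u(\hat\lambda^k)$, the iteration is then

$$\xi_k=\hat\xi_k-\tau a\hat u_k,\qquad\eta_k=\max\{0,\ \hat\eta_k-\tau(b\hat u_k+1)\}.$$

On the line $u(\lambda)=-b$, the step before clipping is $\tau a(b,-a)$, which is parallel to that line.

Define an increasing sequence by $S_{-1}=S_0=0$ and

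$$S_k=S_{k-1}+\tfrac{\alpha_{k-1}-1}{\alpha_k}(S_{k-1}-S_{k-2})+1 .$$

Multiplying by $\alpha_k$ and summing gives $S_k+(\alpha_k-1)(S_k-S_{k-1})=\omega_k$. Equivalently, $\alpha_k^2S_k-\alpha_{k-1}^2S_{k-1}=\alpha_k\omega_k$. Since $\alpha_k\sim k/2$, it follows that $S_k\sim k^2/8$ and $S_k-S_{k-1}\sim k/4$.

Given $n$, choose the starting point by setting $k=0$ in

$$(\xi_k,\eta_k)=(-2b/a,\,0)+\tau a(S_k-S_n)(b,-a).\tag{11}$$

This point lies on the line, so (11) holds for all $k\le n$. As $n\to\infty$, we have $R\sim\tau an^2/8$.

*Dual bound.* For $k=\lfloor n/\sqrt2\rfloor$, the gap is at least $\eta_k\sim\tau a^2n^2/16\sim2R^2/(\tau k^2)$.

*Primal bound.* Fix a large integer $m$, put $\theta=\pi/(2m)$, and choose $a$ so that $\tau a^2=2\sin^2\theta$. At step $n+1$, the coordinate $\xi$ still follows (11), while $\eta_{n+1}=\eta_n=0$. Hence $V:=\xi_{n+1}-\xi_n\sim2bR/n$ and $\xi_n/V\to0$.

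Whenever $\eta_{k-1}=\eta_{k-2}=0$, we have $\xi_k=\hat\xi_k\cos^2\theta$, and $\eta_k=0$ provided that $\xi_k\ge0$. The momentum coefficient tends to $1$. Induction on $j\le m$ therefore gives $\eta_{n+j}=0$ for large $n$ and $\xi_{n+j}/V\to x_j$, where

$$x_0=0,\qquad x_1=1,\qquad x_j=(2x_{j-1}-x_{j-2})\cos^2\theta .$$

Indeed, the solution $x_j=\cos^{j-1}\theta\,\sin(j\theta)/\sin\theta$ is positive for $1\le j\le m$, as the induction requires.

For $k=n+m+1$, we have $u^k=a\xi_{n+m}/2$. Thus, as $n\to\infty$,

$$\frac{\tau k^2|u^k-u^\star|^2}{R^2}\ \longrightarrow\ \tau a^2b^2x_m^2=2b^2\cos^{2m-2}\theta .$$

The right side tends to $2$ as $m\to\infty$. ■

*Remark 4.2:* Embed the example in Problem 3.5 by taking $z=(x,u)$, $Q=I$, $q=(0,h)^T$, $T=[1\ \ 0]$, $t=0$, $D=[0\ \ C]$ and $d=c$. The primal bound printed in Theorem 5.6 of [10] then reads $R^2/k^2$. By Proposition 4.1, it fails for every $\tau<2$, including the step-size limit $\tau=1$ of [10].
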